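# A Complexity Transition at Armijo Parameter 1/2 for Two Conjugate Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LMYCD1 and LMYCD2 methods of Liu, Ma, and Yin multiply the Dai–Yuan and Fletcher–Reeves parameters by a factor taken from the second strong Wolfe inequality. We ask what this factor gains in the worst case, and show that the answer depends on the Armijo parameter $\delta$ of the first inequality. Consider possibly nonconvex functions that are bounded below and whose first $p$ derivatives are Lipschitz continuous, and allow arbitrary strong Wolfe steps. If $\delta>1/2$ and $p\ge2$, both methods need $\Theta(\epsilon^{-2-4/(p-1)})$ iterations in the worst case to reach gradient norm $\epsilon$, with constants independent of the dimension. If $\delta\le1/2$ or $p=1$, they need $\exp(\Theta(\epsilon^{-2}))$ iterations. The Dai–Yuan method has this exponential complexity for every $\delta$ and $p$. All lower bounds hold in two variables.

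## 1. Introduction

Conjugate gradient methods (CGMs) are standard tools for the problem $\min\{f(x)\mid x\in R^n\}$ when $n$ is large. With $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$, they take the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1}$$

In this paper, $\alpha_k>0$ is any step length satisfying the strong Wolfe conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{2}$$

where $0<\delta<\sigma<1$. The Fletcher–Reeves (FR) [1] and Dai–Yuan (DY) [2] parameters are

$$\beta_{k+1}^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_{k+1}^{DY}=\frac{\|g_{k+1}\|^2}{d_k^T(g_{k+1}-g_k)}.$$

Liu, Ma, and Yin [3] obtained two further parameters by inserting the conjugate descent parameter into a formula of Jiang et al. [4]. In terms of the line search residual $r_k=g_{k+1}^Td_k/(-g_k^Td_k)$, these are

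$$\beta_{k+1}^{LMYCD1}=(1-|r_k|)\beta_{k+1}^{DY},\qquad \beta_{k+1}^{LMYCD2}=(1-|r_k|)\beta_{k+1}^{FR}. \tag{3}$$

For a Lipschitz gradient and a bounded level set, they proved $\liminf\|g_k\|=0$, assuming $\sigma<1/2$ in the case of LMYCD2.

Proofs of this kind go back to Zoutendijk [5] and Al-Baali [6], and they yield only an exponential bound on the number of iterations. Powell [7] showed that FR can take long runs of tiny steps. Das Gupta et al. [8] gave nonasymptotic bounds for FR with exact line search on strongly convex functions. For nonconvex functions, the CGMs in [9–11] use restart tests to obtain polynomial bounds, including the order $\epsilon^{-2}$ of steepest descent [12]. The methods (3) have no restart test, and they coincide with FR whenever the line search is exact. This raises a question: *can the factor $1-|r_k|$ improve the worst case at all?*

It can, and we determine exactly when. Let $E_p(N)$ be the worst value of $\min_{k\le N}\|g_k\|$ over all strong Wolfe steps and all functions with $p$ Lipschitz derivatives, for fixed Lipschitz constants and a fixed bound on $f_1-\inf f$. For both methods we prove

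$$E_p(N)=\begin{cases}\Theta\big(N^{-\frac12+\frac1{p+1}}\big),&\text{if }\delta>1/2\text{ and }p\ge2,\\[2pt] \Theta\big((\ln N)^{-1/2}\big),&\text{if }\delta\le1/2\text{ or }p=1.\end{cases} \tag{4}$$

The first line is the main result. It gives the iteration complexity $\Theta(\epsilon^{-6})$ for $p=2$ and $\Theta(\epsilon^{-4})$ for $p=3$, and the exponent tends to that of steepest descent as $p$ grows. For DY the second rate holds for all $\delta$ and $p$, so the improvement is due to the factor in (3). To our knowledge, neither a polynomial bound for these methods nor such a transition in $\delta$ has been published.

The threshold comes from a familiar fact, which underlies the approximate Wolfe conditions of Hager and Zhang [13]. On a quadratic, the first inequality in (2) is equivalent to $r_k\le1-2\delta$. For $\delta>1/2$, it therefore keeps the factor in (3) away from 1. On general functions, individual steps escape this conclusion. Our main task is to show that higher smoothness limits how often they can do so.

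Section 2 gives the descent properties of the methods. Section 3 proves the upper bounds in (4), Section 4 gives matching examples, and Section 5 concludes.

## 2. Methods and Sufficient Descent Properties

By the LMYCD1, LMYCD2 or DY method we mean iteration (1)–(2) with the corresponding parameter, stopped only if $g_k=0$. We allow all $0<\delta<\sigma<1$ in each case. The following lemma puts the three methods in a common form and removes the restriction $\sigma<1/2$ on LMYCD2.

**Lemma 1.** *For each of the three methods, as long as the gradients are nonzero, there are positive multiples $q_k$ of $d_k$ such that*

$$q_1=-\frac{g_1}{\|g_1\|^2},\qquad q_{k+1}=b_kq_k-a_k\frac{g_{k+1}}{\|g_{k+1}\|^2}, \tag{5}$$

*where $0<a_k\le2$, $0<b_k\le1$ and $t_k:=-g_k^Tq_k\in[2/3,4/3]$. Moreover,*

$$\|q_{k+1}\|^2\le b_k^2\|q_k\|^2+\frac{2}{\|g_{k+1}\|^2}. \tag{6}$$

*For LMYCD1 and LMYCD2, we also have $b_k\le1-|r_k|/2$.*

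*Proof.* We use induction on $k$. Note that $|r_k|\le\sigma<1$, and that (5) implies $t_{k+1}=a_k-b_kr_kt_k$.

(i) For LMYCD2, let $q_k=d_k/\|g_k\|^2$. Then (5) holds with $a_k=1$ and $b_k=1-|r_k|$. Since $|b_kr_k|\le1/4$ and $0<t_k\le4/3$, we get $|t_{k+1}-1|\le1/3$. In particular, $g_k^Td_k\le-\frac23\|g_k\|^2$.

(ii) For the other two methods, let $q_k=d_k/(-g_k^Td_k)$, so that $t_k=1$. Put $\omega=1$ for DY and $\omega=1-|r_k|$ for LMYCD1. Then

$$\frac{d_{k+1}}{\|g_{k+1}\|^2}=\frac{\omega q_k}{1+r_k}-\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad \frac{-g_{k+1}^Td_{k+1}}{\|g_{k+1}\|^2}=\frac{1+r_k-\omega r_k}{1+r_k}>0.$$

For DY this gives $a_k=1+r_k$ and $b_k=1$. For LMYCD1 it gives $a_k=b_k=1/(1+|r_k|)$ if $r_k\le0$, and

$$a_k=\frac{1+r_k}{1+r_k^2},\qquad b_k=\frac{1-r_k}{1+r_k^2}$$

if $r_k>0$. The stated bounds on $a_k$ and $b_k$ follow.

Finally, squaring (5) gives (6), because $a_k^2-2a_kb_kr_kt_k\le t_{k+1}^2<2$. □

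From now on we write $x_{k+1}=x_k+h_kq_k$ with $h_k>0$. Conditions (2) become

$$f_k-f_{k+1}\ge\delta t_kh_k,\qquad |r_k|\le\sigma. \tag{7}$$

## 3. Convergence Results

Fix an integer $p\ge1$ and constants $L,\Delta>0$. We assume the following.

(H1) $f(x_1)-\inf f\le\Delta$.

(H2) $f\in C^p(R^n)$, and its derivatives of orders $1,\dots,p$ are $L$-Lipschitz in the operator norm.

For a given method and $N\ge2$, let $E_p(N)$ be the supremum of $\min_{k\le N}\|g_k\|$ over all $n$, all $(f,x_1)$ satisfying (H1)–(H2), and all steps satisfying (2). Unless stated otherwise, the positive constants $c,C$ and those implicit in $O$, $o$ and $\Theta$ depend only on $p,L,\Delta,\delta,\sigma$.

### 3.1. Basic Estimates

Consider a run with $g_1,\dots,g_N\ne0$, and put

$$\epsilon=\min\Big\{1,\min_{k\le N}\|g_k\|\Big\},\qquad V=\frac{\sqrt{2N}}{\epsilon},\qquad G=\sqrt{2L\Delta}.$$

We have $\|g_k\|^2\le2L(f_k-\inf f)\le G^2$. Thus $\min_{k\le N}\|g_k\|\le\max\{1,G\}\epsilon$, and it suffices to bound $\epsilon$. By (6) and (7),

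$$\|q_k\|^2\le\frac{2k}{\epsilon^2}\le V^2\quad(k\le N),\qquad \sum_{k<N}h_k\le T_*:=\frac{3\Delta}{2\delta}. \tag{8}$$

Also, $(1-\sigma)t_k\le(g_{k+1}-g_k)^Tq_k\le Lh_k\|q_k\|^2$. This yields the Zoutendijk condition [5] in the form

$$\sum_{k<N}\|q_k\|^{-2}\le C. \tag{9}$$

Together, (8) and (9) give $\epsilon^2\ln N\le C$. Hence, for all three methods,

$$E_p(N)\le C(\ln N)^{-1/2}. \tag{10}$$

To improve this classical estimate, we need the factors $b_k$ to shorten $q_k$ frequently. For an integer $m\ge1$, call the sets

$$B_i=\{(i-1)m+1,\dots,im\},\qquad 1\le i\le\lfloor(N-1)/m\rfloor,$$

*blocks*.

**Lemma 2.** *Let (H1)–(H2) hold and $0<\rho<1$. If at least $N/(2m)$ blocks satisfy $\prod_{k\in B_i}b_k\le1-\rho$, then $\epsilon^2\le Cm/(\rho N)$.*

*Proof.* Let $D$ be the set of indices of these blocks, and put $Y_i=\|q_{(i-1)m+1}\|^2$. By (6),

$$Y_{i+1}\le Y_i\prod_{k\in B_i}b_k+\frac{2m}{\epsilon^2},\qquad \|q_k\|^2\le Y_i+\frac{2m}{\epsilon^2}\quad(k\in B_i).$$

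Summing the first inequality over all blocks gives $\rho\sum_{i\in D}Y_i\le2N/\epsilon^2$. The second then gives

$$\sum_{i\in D}\sum_{k\in B_i}\|q_k\|^2\le\frac{4mN}{\rho\epsilon^2}.$$

This sum has at least $N/2$ terms. By the Cauchy–Schwarz inequality, the left side of (9) is at least $\rho N\epsilon^2/(16m)$. □

### 3.2. Damping Forced by the Armijo Inequality

In this subsection the method is LMYCD1 or LMYCD2, (H1)–(H2) hold with $p\ge2$, and $\eta:=2\delta-1>0$. We use three facts about polynomials.

(P1) Let $\|v\|\le V$ and $\Gamma(s)=g(x+sv)$, and let $P$ be the Taylor polynomial of $\Gamma$ of degree $p-1$ at $0$. By (H2), for $0\le s\le T$,

$$\|\Gamma(s)-P(s)\|\le LT^pV^p,\qquad \|\Gamma'(s)-P'(s)\|\le LT^{p-1}V^p.$$

(P2) Markov's inequality [14] states that a real polynomial $S$ of degree at most $p$ satisfies $|J|\max_J|S'|\le2p^2\max_J|S|$ on any compact interval $J$ of length $|J|$. Taking inner products with unit vectors extends it to vector polynomials.

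(P3) Given a real polynomial of degree at most $d$ and $dl$ adjacent intervals, there are $l$ adjacent ones on whose union the polynomial is monotone. Indeed, unless the polynomial is constant, its derivative has at most $d-1$ zeros. So one of $d$ successive groups of $l$ intervals has no such zero in the interior of its union.

Fix the block length $m$ and a constant $c_0$ by

$$K=28p(1+2p^2),\quad l=\Big\lceil\frac{12p^4K}{\eta}\Big\rceil,\quad m=2p^2l+1,\quad c_0=\min\Big\{1,\frac{\eta}{700Lm^2}\Big\}.$$

For a set $B$ of indices, write $T(B)=\sum_{k\in B}h_k$. Call a block $B$

- *short* if $T(B)\le c_0\min\{\epsilon^2,V^{-1-1/p}\}$;
- *balanced* if $\max_{k\in B}\|g_k\|\le6\min_{k\in B}\|g_k\|$.

The next lemma is the key step. It finds, in each short balanced block, one step along which $f$ is nearly quadratic.

**Lemma 3.** *Every short balanced block $B$ satisfies $\prod_{k\in B}b_k\le1-\eta/4$.*

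*Proof.* Suppose not. Renumber the block as $\{1,\dots,m\}$, and put $T=T(B)$ and $\gamma=\min_{k\in B}\|g_k\|\ge\epsilon$. Since $V\ge1/\epsilon\ge1$, shortness gives

$$T\le c_0\epsilon^2,\qquad TV\le1,\qquad T^pV^{p+1}\le c_0,\qquad T^pV^p\le c_0\epsilon. \tag{11}$$

(i) *The path stays near a line.* Put $\lambda_k=b_1\cdots b_{k-1}$, with $\lambda_1=1$. By our supposition, $\lambda_k\in[1/2,1]$. Let $v_k=q_k/\lambda_k$. From (5) and (8),

$$\|v_1\|\le V,\qquad\|v_k\|\le2V,\qquad \|v_k-v_{k-1}\|\le4/\gamma. \tag{12}$$

Define nodes $s_1=0$, $s_{k+1}=s_k+\lambda_kh_k$, and intervals $I_k=[s_k,s_{k+1}]\subset[0,T]$. As $s$ runs through $I_k$, step $k$ is traced by

$$x_k+(s-s_k)v_k=x_1+sv_1+w_k(s),\qquad w_k(s)=\sum_{j=2}^k(s-s_j)(v_j-v_{j-1}).$$

The deviation from the line $x_1+sv_1$ starts at $0$ and has velocity $v_j-v_1$ on $I_j$. Hence, for $s\in I_k$,

$$\|v_k-v_1\|\le4m/\epsilon,\qquad \|w_k(s)\|\le\min\{4mT/\epsilon,\ 3TV\}. \tag{13}$$

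Take $\Gamma$ and $P$ from (P1) for this line. By (11) and (13),

$$\|g_k-P(s_k)\|\le4LmT/\epsilon+LT^pV^p\le5Lmc_0\epsilon\le\epsilon.$$

Since the block is balanced,

$$\|P(s_k)\|\le7\gamma\qquad(1\le k\le m). \tag{14}$$

(ii) *The slopes are nearly polynomials.* Define

$$\phi_k(s)=g\big(x_k+(s-s_k)v_k\big)^Tv_k,\qquad S_k(s)=P(s)^Tv_k+P'(s)^Tw_k(s).$$

Each $S_k$ is a polynomial of degree less than $p$. For $s\in I_k$, write $y=x_1+sv_1$ and $w=w_k(s)$. Since $\Gamma'(s)=\nabla^2f(y)v_1$,

$$\begin{aligned}\phi_k-S_k={}&[g(y+w)-g(y)-\nabla^2f(y)w]^Tv_1+[g(y+w)-g(y)]^T(v_k-v_1)\\&+(\Gamma-P)^Tv_k+(\Gamma'-P')^Tw.\end{aligned}$$

By (H2), (P1) and (11)–(13), the four terms are bounded in absolute value by $8Lm^2c_0$, $16Lm^2c_0$, $2Lc_0$ and $3Lc_0$, respectively. Therefore

$$|\phi_k-S_k|\le29Lm^2c_0\le\eta/24\quad\text{on }I_k. \tag{15}$$

With $\tau_k=t_k/\lambda_k\in[2/3,8/3]$, we have $\phi_k(s_k)=-\tau_k$ and $\phi_k(s_{k+1})=r_k\tau_k$. In particular, $|S_k|\le3$ at both ends of $I_k$.

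(iii) *One slope is nearly linear.* Apply (P3) to $\|P\|^2$ and the $2p\cdot pl$ intervals $I_1,\dots,I_{m-1}$. We obtain $pl$ adjacent intervals on whose union $J'$ the function $\|P\|$ is monotone. By (14) and (P2), we have $\|P\|\le7\gamma$ and $|J'|\,\|P'\|\le14p^2\gamma$ on $J'$. If $I_{k-1},I_k\subset J'$ and $s\in J'$, then (12) gives

$$|S_k(s)-S_{k-1}(s)|=\big|[P(s)+(s-s_k)P'(s)]^T(v_k-v_{k-1})\big|\le28(1+2p^2).$$

Let $I_i$ be the first interval in $J'$. It follows that $|S_k-S_i|\le Kl$ on $J'$ whenever $I_k\subset J'$. Consequently $|S_i|\le3+Kl$ at every node in $J'$.

Now apply (P3) to $S_i$. We obtain $l$ adjacent intervals, with union $J\subset J'$, on which $S_i$ is monotone. Then $|S_i|\le3+Kl$ on all of $J$.

Let $I_k$ be the shortest of these $l$ intervals, so that $|I_k|\le|J|/l$. On $J$ we have $|S_k|\le3+2Kl\le3Kl$. Using (P2) twice, we get

$$\frac{|I_k|^2}{12}\max_J|S_k''|\le\frac{4p^4\cdot3Kl}{12l^2}=\frac{p^4K}{l}\le\frac{\eta}{12}. \tag{16}$$

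(iv) *That step is damped.* By the error formula of the trapezoidal rule, the left side of (16) bounds the difference between the mean of $S_k$ over $I_k$ and the average of its two end values. Together with (15) and (7), this gives

$$-\frac{(1-r_k)\tau_k}{2}-\frac{\eta}{6}\le\frac1{|I_k|}\int_{I_k}\phi_k(s)\,ds=\frac{f_{k+1}-f_k}{\lambda_kh_k}\le-\delta\tau_k.$$

Thus $r_k\le-\eta+\eta/(3\tau_k)\le-\eta/2$. Lemma 1 gives $b_k\le1-\eta/4$, which contradicts our supposition. □

To show that almost all blocks are balanced, we use Taylor approximation on a longer scale.

**Lemma 4.** *Let $W$ be a union of consecutive blocks containing $M$ indices. If*

$$T(W)\le\min\Big\{\frac{\epsilon^2}{8LM},\ \frac1V\Big(\frac{\epsilon}{4L}\Big)^{1/p}\Big\}, \tag{17}$$

*then at most $2p\,(1+\log_2(3G/\epsilon))$ blocks in $W$ are not balanced.*

*Proof.* Renumber $W$ as $\{1,\dots,M\}$ and put $T=T(W)$. Define $\lambda_k$ and $s_k$ as above; here we only need $0<\lambda_k\le1$. By (5), $\|q_k-\lambda_kq_1\|\le2M/\epsilon$, so $\|x_k-x_1-s_kq_1\|\le2MT/\epsilon$. Take $P$ from (P1) for the line $x_1+sq_1$. Then

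$$\|g_k-P(s_k)\|\le2LMT/\epsilon+LT^pV^p\le\epsilon/2.$$

Hence $\frac12\|g_k\|\le\|P(s_k)\|\le\frac32\|g_k\|$.

A block that is not balanced therefore contains indices $j,k$ with $\|P(s_j)\|>2\|P(s_k)\|$. At some point between $s_j$ and $s_k$, the value of $\|P\|$ is an integer power of 2 in $[\epsilon/2,3G/2]$. Different blocks give different points. There are at most $1+\log_2(3G/\epsilon)$ such powers, and the nonconstant polynomial $\|P\|^2$ takes each value at most $2p$ times. □

**Theorem 1.** *Let $p\ge2$ and $1/2<\delta<\sigma<1$. Under (H1)–(H2), every run of LMYCD1 or LMYCD2 satisfies*

$$\min_{k\le N}\|g_k\|\le CN^{-\frac12+\frac1{p+1}}\qquad(N\ge2).$$

*Proof.* Put $A=\max\{1,8mT_*/c_0\}$. We show that $\epsilon<AN^{-\frac12+\frac1{p+1}}$ once $N$ exceeds a constant. Smaller $N$ are covered by enlarging $C$. If this inequality fails, then

$$\epsilon^2\ge A^2N^{-1+\frac2{p+1}},\qquad V^{-1-1/p}\ge\frac{A}{2N},\qquad \frac{\epsilon^{1/p}}{V}\ge\frac{N^{-1+\frac1{2p}}}{\sqrt2}. \tag{18}$$

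A block that is not short has $T(B)>c_0A/(2N)$. By (8), there are at most $2NT_*/(c_0A)\le N/(4m)$ such blocks.

Group the blocks into windows of $\lceil\ln^2N\rceil$ consecutive blocks, the last window possibly being shorter. There are two kinds of window.

(i) A window violating (17) has $T(W)\ge cN^{-1+1/(2p)}/\ln^2N$ by (18). By (8), all such windows together contain $O(N^{1-1/(2p)}\ln^4N)$ blocks.

(ii) There are $O(N/\ln^2N)$ other windows. Since $\epsilon\ge N^{-1/2}$, Lemma 4 shows that each contains $O(\ln N)$ blocks that are not balanced.

Thus only $o(N)$ blocks are not balanced. For large $N$, at least $N/(2m)$ blocks are both short and balanced. Lemmas 2 and 3 give $\epsilon^2\le C/N$, which contradicts the first inequality in (18) when $N$ is large. □

**Corollary 1.** *Let $f\in C^\infty(R^n)$, let $\{x\mid f(x)\le f(x_1)\}$ be bounded, and let $1/2<\delta<\sigma<1$. For every $\zeta>0$, both LMYCD methods satisfy $\min_{k\le N}\|g_k\|\le C'N^{-1/2+\zeta}$, where $C'$ depends only on $f,x_1,\zeta,\delta,\sigma$.*

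*Proof.* Multiply $f$ by a smooth compactly supported function equal to 1 near the level set. The values and gradients at the iterates are unchanged, so the run is also a run for the product. For each $p$, the product satisfies (H1)–(H2) with suitable constants. Apply Theorem 1 with $p\ge2$ and $1/(p+1)\le\zeta$. □

## 4. Worst-Case Examples

As in [12], we prescribe the iterates first and construct the function afterwards. By the proof of Lemma 1, a DY run is described by $q_1=-g_1/\|g_1\|^2$, $g_k^Tq_k=-1$, $r_k=g_{k+1}^Tq_k$ and

$$q_{k+1}=q_k-(1+r_k)\frac{g_{k+1}}{\|g_{k+1}\|^2},\qquad \|q_{k+1}\|^2=\|q_k\|^2+\frac{1-r_k^2}{\|g_{k+1}\|^2}. \tag{19}$$

If every $r_k$ is zero, it is also a run of LMYCD1 and LMYCD2.

Multiplying $f$ by a positive constant preserves the admissible sequences of iterates. It is therefore enough to verify (H1)–(H2) with some constants independent of $N$.

### 4.1. Sharpness of the Exponent

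We use the following case of Whitney's extension theorem [15, Chapter VI, Theorem 4], in which the prescribed derivatives of orders $2,\dots,p$ are zero. Let $x_1,\dots,x_N\in R^2$ be distinct, and let $U_k(x)=f_k+g_k^T(x-x_k)$. Suppose that $|f_k|,\|g_k\|\le K_0$ and, for all $j,k$,

$$|U_k(x_k)-U_j(x_k)|\le K_0\|x_k-x_j\|^{p+1},\qquad \|g_k-g_j\|\le K_0\|x_k-x_j\|^p. \tag{20}$$

Then some $f\in C^p(R^2)$ satisfies $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. Its derivatives of orders $0,\dots,p$ are bounded and Lipschitz, with constants depending only on $p$ and $K_0$.

**Theorem 2.** *Let $p\ge1$, $0<\delta<\sigma<1$ and $N\ge2$. There are a function on $R^2$ satisfying (H1)–(H2), with bounded level set $\{f\le f_1\}$, and a run common to the three methods such that*

$$\min_{k\le N}\|g_k\|\ge\begin{cases}cN^{-\frac12+\frac1{p+1}},&p\ge2,\\ c(\ln N)^{-1/2},&p=1.\end{cases}$$

*Proof.* Put $Z=\sum_{k\le N}k^{-(p+1)/(2p)}$ and $\epsilon=Z^{-p/(p+1)}\le1$. Then $\epsilon$ has the claimed order. We construct a run with $\|g_k\|=\epsilon$.

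(i) *Directions.* Write $e(\theta)=(\cos\theta,\sin\theta)^T$ and $\psi_k=\arctan k^{-1/2}$. Starting from $\theta_1=0$ and $\xi_1=1$, let $\theta_{k+1}=\theta_k+\xi_k\psi_k$. For $k\ge2$, set $\xi_k=-\xi_{k-1}$ if $\xi_{k-1}\theta_k\ge1/2$, and call such a $k$ a *turning index*. Otherwise set $\xi_k=\xi_{k-1}$.

We always have $\xi_k\theta_k<1/2$. Induction gives $|\theta_k|<1/2+\pi/4$, so $\cos\theta_k>1/4$. At the turning indices $k_1<k_2<\cdots$, the angle is alternately at least $1/2$ and at most $-1/2$. Hence $j/2\le\sum_{k<k_j}\psi_k\le2\sqrt{k_j}$, that is, $k_j^{-1/2}\le4/j$.

Define

$$q_k=\frac{\sqrt k}{\epsilon}e(\theta_k),\qquad g_1=-\epsilon e(0),\qquad g_{k+1}=-\epsilon\xi_ke(\theta_k+\pi/2).$$

These vectors satisfy (19) with $r_k=0$.

(ii) *Points and values.* Let $\ell_k=\|g_{k+1}-g_k\|^{1/p}$. This is positive because $(g_{k+1}-g_k)^Tq_k=1$. Starting from $x_1=0$ and $f_1=-1$, put

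$$h_k=\frac{\epsilon\ell_k}{\sqrt k},\qquad x_{k+1}=x_k+h_kq_k=x_k+\ell_ke(\theta_k),\qquad f_{k+1}=f_k-h_k.$$

Then (7) holds. We have $\ell_k^p\le2\epsilon$ at turning indices and $\ell_k^p\le2\epsilon/\sqrt k$ at all other indices. Therefore

$$\sum_{k<N}h_k\le2\epsilon^{1+1/p}\Big(Z+\sum_{j\le N}\frac4j\Big)\le10\epsilon^{1+1/p}Z=10,$$

and $|f_k|\le11$ for $k\le N$.

(iii) *Extension.* For $j<k$, put $D=\sum_{i=j}^{k-1}\ell_i$. Since $\cos\theta_i>1/4$, we have $D\le4\|x_k-x_j\|$. Also,

$$U_{i+1}(x)-U_i(x)=(g_{i+1}-g_i)^T(x-x_{i+1}).$$

Summing over $i$ gives $\|g_k-g_j\|\le D^p$, and $|U_k-U_j|\le D^{p+1}$ at both $x_j$ and $x_k$. Thus (20) holds with $K_0=4^{p+1}$, and Whitney's theorem supplies $f$.

Finally, multiply $f$ by a smooth radial cutoff that equals 1 on a large open disc containing the iterates and falls to 0 over an annulus of width 1. The derivative bounds remain independent of $N$. The level set is now bounded because $f_1<0$. □

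### 4.2. Sharpness of the Threshold

Powell [7] observed that FR with exact line search preserves the angle between $-g_k$ and $d_k$ on $\frac12\|x\|^2$ in the plane. We join copies of his example so that this angle moves closer to a right angle at each passage to a new copy.

**Theorem 3.** *Let $p\ge1$, $0<\delta<\sigma<1$ and $N\ge2$. There are a function $f\in C^\infty(R^2)$ satisfying (H1)–(H2), with bounded level set $\{f\le f_1\}$, and a DY run such that $\min_{k\le N}\|g_k\|\ge c(\ln N)^{-1/2}$. If $\delta\le1/2$, this is also a run of LMYCD1 and LMYCD2.*

*Proof.* Put $r=\min\{0,1-2\delta\}$, so that $|r|<\sigma$ and $(1-r)/2\ge\delta$. Let $\epsilon=\frac14(\log_2(4N))^{-1/2}$.

Each iterate will be assigned to a quadratic $F_i(x)=u_i+\frac12\|x-z_i\|^2$, in the sense that $f_k=F_i(x_k)$ and $g_k=x_k-z_i$. Choose $x_1=0$, $f_1=-1$ and any $g_1$ of norm $2\epsilon$. These data determine $F_0$. Suppose that $k<N$ and $x_k$ is assigned to $F_i$. We make one of two moves and update $q_k$ by (19).

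(i) *Inner step.* If $k>1$ and $\|g_k\|^2>2\epsilon^2$, take $h_k=(1+r)/\|q_k\|^2$ and assign $x_{k+1}$ to $F_i$. Then $r_k=r$ and $f_k-f_{k+1}=(1-r)h_k/2$, so (7) holds. Moreover,

$$\|g_{k+1}\|^2=\|g_k\|^2-\frac{1-r^2}{\|q_k\|^2}. \tag{21}$$

(ii) *Jump.* Otherwise, move along $q_k$ by a positive distance of at most $11(i+1)$, to a point $x_{k+1}$ at distance at least 5 from each of $z_0,\dots,z_i$. This is possible because each center excludes a segment of length at most 10. Set $f_{k+1}=f_k-h_k$, and choose $g_{k+1}\perp q_k$ of norm $2\epsilon$. These data determine $F_{i+1}$, and (7) holds with $r_k=0$.

Let $\Pi_k=\|g_k\|^2\|q_k\|^2$, so that $\Pi_1=1$. By (19) and (21), inner steps preserve $\Pi_k$. A jump gives $\Pi_{k+1}=4\epsilon^2\|q_k\|^2+1\ge2\Pi_k$, including when $k=1$. Thus $\Pi_k\ge2^i$ whenever $x_k$ is assigned to $F_i$.

Inner steps occur only for $i\ge1$, so by (21) each multiplies $\|g_k\|^2$ by a factor in $[1/2,1]$. It follows that

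$$\epsilon\le\|g_k\|\le2\epsilon,\qquad \frac{2^i}{4\epsilon^2}\le\|q_k\|^2\le\frac{k}{\epsilon^2}.$$

In particular, $i\le\log_2(4N)$.

The inner steps on one quadratic lower the value by at most $2\epsilon^2$, so all inner steps together lower it by at most $1/8$. The jump from $F_i$ lowers it by $h_k\le22\epsilon(i+1)2^{-i/2}$, which is summable in $i$. Hence the numbers $|u_i|$ are bounded by an absolute constant.

The centers are more than 4 apart, and each iterate lies within $1/2$ of its center. Fix a smooth function $\chi$ equal to 1 on the unit disc and supported in the disc of radius 2, and set

$$f(x)=\sum_i\chi(x-z_i)F_i(x).$$

The summands have disjoint supports. Thus $f$ has the prescribed values and gradients, and $f$ and each of its derivatives are bounded independently of $N$. The level set is bounded because $f$ has compact support and $f_1<0$. If $\delta\le1/2$, then every $r_k$ is zero, so the run is common to the three methods. □

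Estimate (10) and Theorems 1–3 prove (4). They also show that $E_p(N)=\Theta((\ln N)^{-1/2})$ for DY, for every $\delta$ and $p$. Solving these rates for $N$ gives the iteration counts stated in the abstract.

## 5. Conclusion

We have determined the worst-case rate of LMYCD1 and LMYCD2, up to constant factors, for every pair of strong Wolfe parameters and every integer order of smoothness $p$. The factor $1-|r_k|$ turns exponential complexity into polynomial complexity exactly when $\delta>1/2$ and $p\ge2$. The restriction $\sigma<1/2$ placed on LMYCD2 in [3] is unnecessary, and it confines that method to the exponential regime.

These are worst-case statements. The examples depend on $N$ and use admissible steps that a particular line search code need not select. The choice $\delta>1/2$ also excludes the exact step on quadratics, and we make no claim about its numerical efficiency.

## References

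[1] R. Fletcher and C. M. Reeves, "Function minimization by conjugate gradients," *The Computer Journal*, vol. 7, pp. 149–154, 1964.

[2] Y. H. Dai and Y. Yuan, "A nonlinear conjugate gradient method with a strong global convergence property," *SIAM Journal on Optimization*, vol. 10, pp. 177–182, 1999.

[3] M. Liu, G. Ma, and J. Yin, "Two new conjugate gradient methods for unconstrained optimization," *Complexity*, vol. 2020, Article ID 9720653, 2020.

[4] X. Z. Jiang, G. D. Ma, and J. B. Jian, "A new global convergent conjugate gradient method with Wolfe line search," *Chinese Journal of Engineering Mathematics*, vol. 28, pp. 779–786, 2011.

[5] G. Zoutendijk, "Nonlinear programming, computational methods," in *Integer and Nonlinear Programming*, pp. 37–86, North-Holland, 1970.

[6] M. Al-Baali, "Descent property and global convergence of the Fletcher–Reeves method with inexact line search," *IMA Journal of Numerical Analysis*, vol. 5, pp. 121–124, 1985.

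[7] M. J. D. Powell, "Restart procedures for the conjugate gradient method," *Mathematical Programming*, vol. 12, pp. 241–254, 1977.

[8] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[9] R. Chan–Renous-Legoubin and C. W. Royer, "A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression," *EURO Journal on Computational Optimization*, vol. 10, Article ID 100044, 2022.

[10] A. Neumaier, M. Kimiaei, and B. Azmi, "Globally linearly convergent nonlinear conjugate gradients without Wolfe line search," *Numerical Algorithms*, vol. 97, pp. 1607–1633, 2024.

[11] H. Mohammad, M. S. Muhammad, K. Mohammed, and H. Choi, "A family of spectral restart conjugate gradient methods with iterative complexity, and their applications to image restoration," arXiv:2612.02940, 2026.

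[12] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM Journal on Optimization*, vol. 20, pp. 2833–2852, 2010.

[13] W. W. Hager and H. Zhang, "A new conjugate gradient method with guaranteed descent and an efficient line search," *SIAM Journal on Optimization*, vol. 16, pp. 170–192, 2005.

[14] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[15] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
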